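# Audits & Leaders: Stackelberg POMDPs without Leader Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Gerstgrasser and Parkes showed that when followers respond through a query oracle, a Stackelberg leader's problem can be written as a POMDP. Their guarantee, like its later extensions, needs an *invariant* leader, one that behaves identically under queries and in play. A step counter is enough to break it. We remove this assumption. For every finite Markov game and query oracle we build a POMDP, on the same observations and actions, in which invariant policies keep their exact values and a policy with $m$ bits of memory earns at most $\varepsilon$ more than the commitment obtained by freezing its memory. The construction makes $O(m/\varepsilon)$ oracle calls per episode, however many observations there are. For pure commitments its horizon is $O(mK/\varepsilon)$, where $K$ is the horizon of the original POMDP. Both bounds are optimal among black-box reductions once $m$ is at least logarithmic in $1/\varepsilon$ and the reward range. Mixed commitments need the same order of oracle calls and a polynomially longer horizon.

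## 1 Introduction

In a Stackelberg game a leader fixes a policy, and followers react to it. Tax design, platform rules and security patrols all have this form. An attractive way to solve such a game is to make the followers' reaction part of the leader's environment, which leaves a single-agent problem.

Theorem 1 of Gerstgrasser and Parkes (2023) does this for every follower algorithm that learns about the leader only by querying it. An episode of their partially observable Markov decision process (POMDP) first poses the queries and then plays the game. Their proof that an optimal policy is a Stackelberg commitment assumes that the leader is invariant across these two parts.

Optimal policies of a POMDP generally use memory, however. Here memory lets the leader advertise one policy and play another. The reduction therefore leads to a *constrained* POMDP problem, and a history-based planner or a recurrent learner can return a wrong answer precisely because it optimizes well.

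In this paper we let the environment enforce invariance. We make two contributions.

1. We strengthen the POMDP reduction so that it needs no invariance assumption (Theorem 1).
   - (a) For pure commitments, $n$ copies of the original episode and **one** extra step limit the gain from $m$ bits of memory to $3m/n$. A step counter gains nothing.
   - (b) For mixed commitments we obtain the same bound, up to an arbitrarily small additive term, while observing only sampled actions.
2. We show that the cost is necessary.
   - (a) Black-box reductions need order $m/\varepsilon$ oracle calls and order $mK/\varepsilon$ steps (Theorem 2).
   - (b) Even a POMDP tailored to the instance, with arbitrary rewards, needs a horizon linear in $m$ (Theorem 3).

Section 2 fixes the model, Section 3 presents the construction, and Section 4 gives the lower bounds. The proofs are in Appendices A–C.

### 1.1 Prior Work

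**Stackelberg POMDPs.** Brero et al. (2021, 2022) embedded follower learning in the leader's episode, and Gerstgrasser and Parkes (2023) generalized this to query oracles. The latter paper identifies the invariance condition in its Appendix B and suggests, without a guarantee, that a loss term might enforce it. Its Appendix C.2 shows experimentally what happens when the condition fails. The most recent form of the reduction that we know is Theorem 5.1 of Brero et al. (2026). It covers randomized oracles and mixed, history-dependent commitments, but still admits only memoryless policies of the constructed POMDP. Part (a) of our Theorem 1 retains the conclusion of these theorems. Part (b) covers the policies they exclude.

**Consistency Tests.** Asking one random query again is the device by which Fortnow, Rompel and Sipser (1994) replace a fixed oracle with two isolated provers. The closest result to ours in that literature is due to Asadi, Hasegawa and Le Gall (2026, Theorem 3.11). They turn a $k$-ary constraint system of sufficiently low soundness into a two-prover protocol with soundness $1-1/(2k)$ under bounded one-way leakage. Our leader's memory plays the role of that leakage. Huang and Kalai (2025) use dummy queries to make a state of bounded size forget a real query.

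We need more than a gap between acceptance probabilities. Every commitment, including a randomized one, must keep its exact value against an adaptive oracle. We must also extract a commitment with small additive loss.

**Statistical Tools.** Our Lemma 4 is a martingale form of a standard information bound (Zhang, 2006; Xu and Raginsky, 2017). The mixed audit is a centered chi-square statistic, of the kind used for closeness testing by Chan et al. (2014). The comparison of means through triangular discrimination in Lemma 2 follows Foster and Krishnamurthy (2021) and Wang et al. (2024). We prove the forms we use. The only substantial result quoted without proof is the parity lower bound of Grigoriev (2001) and Schoenebeck (2008), which is needed only for Theorem 3.

## 2 Preliminaries

**Markov games and oracles.** Let $\mathcal M$ be a finite, partially observable Markov game of horizon $H$, with one leader and any number of followers. The leader has observation set $\Omega$ and action set $A$. Its total return is normalized to $[0,1]$.

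A *commitment* is a map $\pi:\Omega\to\Delta(A)$. It is *pure* if each $\pi(o)$ is a point mass. We write $\Pi$ for the pure commitments in the *pure case*, and for all commitments in the *mixed case*. To allow commitments that depend on the history of the game, take $\Omega$ to be the set of the leader's histories. Then $\Omega$ is exponentially large, which is why we want bounds that do not depend on it.

**Definition 1 (Query oracle).** A query oracle $\mathcal E$ is a randomized finite-state algorithm that asks $Q$ adaptive queries $o\in\Omega$, receives an action for each, and outputs follower policies. A commitment $\pi$ answers each query with a fresh sample from $\pi(o)$.

Shorter runs are padded. An oracle designed for pure commitments is extended arbitrarily to inconsistent answers.

**Definition 2 (Stackelberg commitment).** Let $J(\pi)$ be the leader's expected return when it plays $\pi$ against the output of $\mathcal E$ on $\pi$, and let $J^*=\max_{\pi\in\Pi}J(\pi)$. A commitment is *$\varepsilon$-Stackelberg* if $J(\pi)\ge J^*-\varepsilon$.

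**Sessions.** A *session* is a run of $\mathcal E$ followed by a play of $\mathcal M$ against its output. It is one episode of the POMDP $\mathcal L_0$ of Gerstgrasser and Parkes, and has $K=Q+H$ steps. Its hidden state $z_k$ holds the step number, the current observations, the states of the oracle, game and followers, and the return so far. Thus $z_1$ has a fixed law, the leader sees $o(z_k)$, and $z_{k+1}\sim P(\cdot\mid z_k,a_k)$. The return $R\in[0,1]$ is a function of $z_{K+1}$.

**Definition 3 ($m$-bit policy).** An $m$-bit policy $\sigma$ has a memory $s_t$ with at most $2^m$ values and a fixed initial value. It acts by
$$(a_t,s_{t+1})=F_t(s_t,o_t,\xi_t),$$
where the coins $\xi_t$ are independent. The maps $F_t$ may depend arbitrarily on $t$, on the game and on the oracle.

A step counter is therefore free, and every commitment is a $0$-bit policy. Every history-dependent policy is an $m$-bit policy for some $m$. We write $V(\sigma)$ for the expected total reward of $\sigma$ in the POMDP under discussion.

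**Example 1.** An oracle queries two of three observations, chosen at random. The followers then give the leader return $1$ if the two binary answers differ, and $0$ otherwise. This is a version of the familiar odd-cycle game, and $J^*=2/3$. In $\mathcal L_0$, a leader that answers $0$ first and $1$ second earns $1$. No query is repeated, so caching answers does not help.

## 3 A Stackelberg POMDP for Leaders with Memory

Can the environment make deception unprofitable without reading out the leader's whole policy? Can it do so without penalizing honest randomization? We first record what is needed.

**Lemma 1.** *Let $\mathcal L$ be a POMDP with observations $\Omega$ and actions $A$. Suppose that*

1. *$\mathcal L$ is faithful, meaning $V(\pi)=J(\pi)$ for every $\pi\in\Pi$; and*
2. *each $m$-bit policy $\sigma$ yields a random commitment $\pi_\sigma\in\Pi$ with $V(\sigma)\le\mathbb E J(\pi_\sigma)+\varepsilon$.*

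*If $\sigma$ is $\delta$-optimal among $m$-bit policies, then $\mathbb E[J^*-J(\pi_\sigma)]\le\varepsilon+\delta$.*

Indeed, commitments are $m$-bit policies, so the first condition gives $V(\sigma)\ge J^*-\delta$, and the second gives the claim. By Markov's inequality, $\pi_\sigma$ is then $(\varepsilon+\delta)/\alpha$-Stackelberg with probability at least $1-\alpha$.

The POMDP $\mathcal L_0$ satisfies the first condition. Example 1 shows that it can violate the second for every $\varepsilon<1/3$, even with $m=0$. Our main theorem provides both. Let $\Pi_N$ be the finite set of commitments whose probabilities are multiples of $1/N$.

**Theorem 1.** *Let $\mathcal M$ be a Markov game, $\mathcal E$ a query oracle, and $n\ge1$. In the pure case put $N=1$ and $\eta=0$. In the mixed case take any integer $N\ge8K|A|$ and put $\eta=\sqrt{8K|A|/N}$. There is a POMDP $\mathcal L$ with observations $\Omega$, actions $A$ and horizon $(nK+1)N$, which uses $n$ sessions as black boxes and has the following properties.*

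*(a) $V(\pi)=J(\pi)$ for every $\pi\in\Pi$.*

*(b) For every $m$-bit policy $\sigma$, the frozen commitment $\pi_\sigma\in\Pi_N$ defined below satisfies*
$$V(\sigma)\;\le\;\mathbb E J(\pi_\sigma)+\frac{3\min\{m,\ \log_2|\Pi_N|\}}{n}+2\eta .$$

We describe the construction here and prove the theorem in Appendix A. An episode has two parts.

- **Session Segment:** Run $n$ sessions in a row, each with fresh randomness. At step $k$ of session $i$, show the current observation $o_{ik}$ to the leader $N$ times. Let $p_{ik}$ be the empirical distribution of the answers, and advance the session with an action drawn from $p_{ik}$. Let $R_i$ be the return of session $i$.
- **Audit Segment:** For a hidden, uniformly random pair $(i^*,k^*)\in[n]\times[K]$, show $o_{i^*k^*}$ another $N$ times. Let $q^*$ be the empirical distribution of these answers, and write $p^*=p_{i^*k^*}$.

The only reward comes at the end and equals
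$$\frac1n\sum_{i=1}^nR_i\;-\;4K\big(g(p^*,q^*)-b(p^*,q^*)\big).\tag{1}$$
In the pure case, $g(p,q)=\mathbf 1[p\ne q]$ and $b=0$. In the mixed case, let $r$ be the number of actions with $p(a)+q(a)>0$. Summing over those actions, put
$$d_\triangle(p,q)=\sum_a\frac{(p(a)-q(a))^2}{p(a)+q(a)},\qquad g=\frac2\eta\,d_\triangle,\qquad b=\frac2\eta\cdot\frac{2(r-1)}{2N-1}.$$
In expectation, the term $b$ refunds exactly the penalty that an honest leader incurs through sampling noise.

**Freezing.** Run $\sigma$ through the session segment and let $S$ be its memory at the end. Draw its coins $\xi$ for the $N$ audit steps. For each $o\in\Omega$, let $\pi_\sigma(o)$ be the empirical distribution of the answers that $\sigma$ would give, from memory $S$ and with coins $\xi$, if the audit showed $o$. This commitment is stored as $(S,\xi)$ and is evaluated by $N$ steps of $\sigma$.

The idea of the proof is that the audit charges the leader for all disagreement between its earlier answers and $\pi_\sigma$. The leader may choose $\pi_\sigma$ after seeing the sessions, but it has only $m$ bits with which to make that choice. This is worth a total of $O(m)$ over the $n$ sessions.

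Table 1 lists the resulting guarantees, for $m\ge1$ and $0<\varepsilon\le1$. The mixed row uses $N=\lceil128K|A|/\varepsilon^2\rceil$.

*Table 1: Leader policies covered by each construction.*

| Construction | Policies covered | Sessions | Horizon | Error |
|---|---|---|---|---|
| Gerstgrasser and Parkes (2023); Brero et al. (2026) | invariant | $1$ | $K$ | $0$ |
| Theorem 1, pure | $0$ bits, any time dependence | $1$ | $K+1$ | $0$ |
| Theorem 1, pure | $m$ bits | $\lceil3m/\varepsilon\rceil$ | $\lceil3m/\varepsilon\rceil K+1$ | $\varepsilon$ |
| Theorem 1, mixed | $m$ bits | $\lceil6m/\varepsilon\rceil$ | $O(mK^2\lvert A\rvert/\varepsilon^3)$ | $\varepsilon$ |

**Relation to prior approaches.** By part (a), $\mathcal L$ and $\mathcal L_0$ define the same objective on commitments, so the earlier guarantee holds exactly. Part (b) extends it to policies with memory. With $\log_2|\Pi_N|$ in place of $m$, it covers all history-dependent policies, and hence optimal POMDP policies in the ordinary sense.

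One could instead make the leader announce its whole policy table before the session. That takes at least $|\Omega|$ steps. The horizons in Table 1 do not depend on $|\Omega|$.

## 4 The Cost of Removing Invariance

We now ask whether shorter episodes could give the guarantee $V(\sigma)\le J^*+\varepsilon$ that Theorem 1 implies.

**Definition 4 (Black-box reduction).** Fix $K$ and $A$. A black-box reduction with $n$ sessions, horizon $T$ and range $C$ consists of one randomized procedure for each finite $\Omega$.

- The procedure may know $\mathcal M$, but it accesses the oracle only through $n$ independent sessions. It sees their observations, follower responses and returns.
- It may interleave and rewind the sessions and feed them any actions. It cannot read or choose the oracle's coins.
- It shows the leader at most $T$ observations of its choice from $\Omega$, and pays a total reward in a fixed interval of length $C$.

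The numbers $n,T,C$ do not depend on $\Omega$.

The two $m$-bit constructions in Table 1 are of this kind, with $C=4K+1$ in the pure case and $C=O(K/\varepsilon)$ in the mixed case.

**Theorem 2.** *Let $K\ge3$, $A=\{0,1\}$, $m\ge4$ and $h=\lfloor m/4\rfloor$. Consider a black-box reduction that is faithful for pure commitments on every instance, and put*
$$\nu=\max\big\{h,\ \min\{n,\lceil24T/K\rceil\}\big\}.$$
*There are an instance with one follower, in which $J^*$ is the same for pure and mixed commitments, and an $m$-bit policy $\sigma$ such that*
$$V(\sigma)\ge J^*+\frac{h}{36\nu}-3C\,2^{-h}.$$
*In particular, let $0<\varepsilon<1/72$ and $h\ge\log_2(3C/\varepsilon)$. If $V(\sigma)\le J^*+\varepsilon$ for all instances and all $m$-bit policies, then*
$$n\ge\frac{h}{72\,\varepsilon}\qquad\text{and}\qquad T\ge\frac{hK}{3456\,\varepsilon}.$$

Suppose that rewards are polynomially bounded in $K/\varepsilon$ and that $m$ exceeds a suitable multiple of $\log(K/\varepsilon)$. Theorems 1 and 2 then show that the optimal number of oracle calls is $\Theta(m/\varepsilon)$, for both pure and mixed commitments. They also show that the optimal horizon for pure commitments is $\Theta(mK/\varepsilon)$.

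The proof, in Appendix B, hides many copies of Example 1 in a large observation set. A leader with memory cheats on a small fraction of them. It does so at a steady rate, and therefore looks like an honest leader facing a slightly more favorable oracle.

Linear dependence on $m$ persists without the black-box restriction and without any bound on rewards.

**Theorem 3.** *There is $c>0$ such that, for all large $m$, some instance with $K=4$, $|A|=2$, $|\Omega|\le m$ and $J^*\le3/5$ has the following property. In every finite POMDP on $\Omega$ and $A$ that is faithful for pure commitments and has horizon at most $cm$, some $m$-bit policy has value $1$.*

The proof is in Appendix C. Since $|\Omega|\le m$, the theorem also shows that a horizon linear in $|\Omega|$ can be necessary against unrestricted policies.

## 5 Conclusion

Leader invariance can be enforced by the POMDP itself. Repeated sessions and one audit preserve the value of every commitment, and they turn any near-optimal policy with memory into a near-optimal commitment. In the regime of Theorem 2 the number of oracle calls is optimal, and for pure commitments so is the horizon.

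Some questions remain open. For mixed commitments, our upper and lower bounds on the horizon differ by a factor $O(K|A|/\varepsilon^2)$. For tailored POMDPs we do not know the optimal dependence on $\varepsilon$. Our lower bounds concern the value that a leader with memory can earn, so they do not exclude reductions that overstate values yet reveal a good commitment by other means. Finally, like the theorem it strengthens, Theorem 1 describes the solutions of a POMDP. It does not say how quickly a particular learning algorithm finds them.

## A Proof and Discussion of Theorem 1

We treat both cases together. Put $\varphi(x)=x-\eta x^2$. Since $0\le\eta\le1$, on $[0,1]$ the function $\varphi$ is concave, nonnegative and $1$-Lipschitz, and $x-\eta\le\varphi(x)\le x$.

We first bound the gain from a deviation at a single step.

**Lemma 2.** *Let $p,q\in\Delta(A)$, both point masses in the pure case, and let $f:A\to[0,1]$. Then*
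$$\mathbb E_{a\sim p}\,\varphi(f(a))\le\varphi\big(\mathbb E_{a\sim q}f(a)\big)+g(p,q).$$

*Proof.* In the pure case $\varphi$ is the identity and the claim is immediate.

In the mixed case write $c=\mathbb E_pf$, $v=\mathbb E_qf$, $s^2=\operatorname{Var}_pf$ and $d=d_\triangle(p,q)$. Put $G=\sum_a(p+q)(f-c)^2$. By Cauchy–Schwarz, every $u:A\to\mathbb R$ satisfies
$$\Big|\sum_a(p-q)u\Big|\le\Big(d\sum_a(p+q)u^2\Big)^{1/2}.\tag{2}$$
Apply (2) with $u=(f-c)^2$, noting that $u^2\le u$. This gives
$$G=2s^2+\sum_a(q-p)(f-c)^2\le2s^2+\sqrt{dG}\le2s^2+\tfrac12(d+G),$$
so $G\le4s^2+d$. Applying (2) with $u=f-c$ now gives
$$|c-v|\le\sqrt{d(4s^2+d)}\le2s\sqrt d+d\le\eta s^2+\frac d\eta+d\le\eta s^2+g(p,q).$$
Therefore
$$\mathbb E_p\varphi(f)=\varphi(c)-\eta s^2\le\varphi(v)+|c-v|-\eta s^2\le\varphi(v)+g(p,q).\qquad\blacksquare$$

Now fix any leader policy $\sigma$. Let $Z_i$ be the record of session $i$, consisting of its hidden states, the leader's answers, and the actions used to advance it. Put $Z=(Z_1,\dots,Z_n)$, and let $\mathcal F_i$ be the sigma-field generated by $Z_1,\dots,Z_i$. For each fixed $\pi\in\Pi_N$ define
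$$\ell_i(\pi)=\min\Big\{1,\ \sum_{k=1}^Kg\big(p_{ik},\pi(o_{ik})\big)\Big\},\qquad e_i(\pi)=\mathbb E[\ell_i(\pi)\mid\mathcal F_{i-1}].$$
Both are functions of $(\pi,Z)$. When we insert a random commitment, we evaluate these functions at it.

**Lemma 3.** *For every $i$ and every $\pi\in\Pi_N$, almost surely*
$$\mathbb E[R_i\mid\mathcal F_{i-1}]\le J(\pi)+\eta+2e_i(\pi).$$

*Proof.* Condition on $\mathcal F_{i-1}$ throughout and drop the index $i$. Let $v(z)\in[0,1]$ be the expected return of a session continued from hidden state $z$ under $\pi$. Then $v(z_{K+1})=R$. Since the session starts afresh, $\mathbb Ev(z_1)=J(\pi)$.

Write $g_k=g(p_k,\pi(o_k))$. Let $\mathcal G_k$ be the sigma-field of the record up to and including the answers at step $k$, before the advancing action is drawn. Given $\mathcal G_k$, that action has law $p_k$ and the next state is drawn from $P$.

Put $f(a)=\sum_{z'}P(z'\mid z_k,a)v(z')$, so that $v(z_k)=\mathbb E_{a\sim\pi(o_k)}f(a)$. Concavity of $\varphi$ and Lemma 2 give
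$$\mathbb E[\varphi(v(z_{k+1}))\mid\mathcal G_k]\le\mathbb E_{a\sim p_k}\varphi(f(a))\le\varphi(v(z_k))+g_k.\tag{3}$$

Let $\tau$ be the first $k\le K$ with $g_1+\dots+g_k\ge1$, and let $\tau=K+1$ if there is none. The event $\{k<\tau\}$ lies in $\mathcal G_k$, and $\sum_{k<\tau}g_k\le\ell(\pi)$. Multiply (3) by $\mathbf 1[k<\tau]$, take expectations and sum over $k$. This yields
$$\mathbb E\varphi(v(z_\tau))\le\mathbb E\varphi(v(z_1))+\mathbb E\sum_{k<\tau}g_k\le J(\pi)+e(\pi).$$

If $\tau=K+1$, then $R\le\varphi(v(z_\tau))+\eta$. If $\tau\le K$, then $R\le1=\ell(\pi)$. In both cases $R\le\varphi(v(z_\tau))+\eta+\ell(\pi)$. Taking expectations proves the lemma. $\blacksquare$

The next lemma pays for choosing the commitment after the sessions have been seen. Mutual information $I$ is measured in nats.

**Lemma 4.** *For every $\Pi_N$-valued random variable $\hat\pi$, jointly distributed with $Z$,*
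$$\mathbb E\sum_ie_i(\hat\pi)\le2\,\mathbb E\sum_i\ell_i(\hat\pi)+2I(\hat\pi;Z).$$

*Proof.* On $[0,1]$ we have $\exp(-x)\le1-x/2$. Hence, for fixed $\pi$,
$$\mathbb E[\exp(-\ell_i(\pi))\mid\mathcal F_{i-1}]\le1-e_i(\pi)/2\le\exp(-e_i(\pi)/2).$$
Put $X(\pi,Z)=\sum_i\big(e_i(\pi)/2-\ell_i(\pi)\big)$. Iterating the last inequality shows that $\mathbb E\exp X(\pi,Z)\le1$ for every fixed $\pi$.

Let $\rho(\pi,z)=\Pr[\hat\pi=\pi,Z=z]/(\Pr[\hat\pi=\pi]\Pr[Z=z])$. By Jensen's inequality,
$$\mathbb EX(\hat\pi,Z)-I(\hat\pi;Z)=\mathbb E\ln\frac{\exp X(\hat\pi,Z)}{\rho(\hat\pi,Z)}\le\ln\sum_{\pi}\Pr[\hat\pi=\pi]\;\mathbb E\exp X(\pi,Z)\le0.$$
Rearranging proves the lemma. $\blacksquare$

*Proof of Theorem 1.*

**POMDP.** Draw $(i^*,k^*)$ at the start and keep it hidden. Let the state consist of this pair, the time, the current session state, the answer counts in the current block of $N$ steps, the sum of the completed returns, and $(o_{i^*k^*},p^*)$ once these are known. The state set is finite, and the observation is a function of the state. The laws of the next state and of the reward depend only on the state and the action. So $\mathcal L$ is a POMDP, with horizon $(nK+1)N$.

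**Part (a).** Under a commitment $\pi$, the advancing action is a uniformly chosen one of $N$ fresh samples from $\pi(o_{ik})$. Given the past, it therefore has law $\pi(o_{ik})$. Hence $\mathbb ER_i=J(\pi)$. It remains to show that the audit term in (1) has mean zero. In the pure case $p^*=q^*$, and the term vanishes.

In the mixed case, condition on $(i^*,k^*)$ and on $o=o_{i^*k^*}$. The $2N$ answers that form $p^*$ and $q^*$ are independent samples from $\pi(o)$. Condition further on their pooled counts $t_a$, which determine $r$. The count $X_a=Np^*(a)$ is then hypergeometric, with
$$\mathbb EX_a=\frac{t_a}2,\qquad\operatorname{Var}X_a=\frac{t_a(2N-t_a)}{4(2N-1)}.$$
Consequently
$$\mathbb E\,d_\triangle(p^*,q^*)=\sum_{a:\,t_a>0}\frac{\mathbb E(2X_a-t_a)^2}{Nt_a}=\sum_{a:\,t_a>0}\frac{2N-t_a}{N(2N-1)}=\frac{2(r-1)}{2N-1}.$$
Thus $\mathbb E[g-b]=0$, and $V(\pi)=J(\pi)$.

**Part (b).** By the definition of freezing, $q^*=\pi_\sigma(o_{i^*k^*})$. The pair $(i^*,k^*)$ is independent of $(Z,S,\xi)$, so
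$$4K\,\mathbb Eg(p^*,q^*)=\frac4n\,\mathbb E\sum_{i,k}g\big(p_{ik},\pi_\sigma(o_{ik})\big)\ge\frac4n\,\mathbb E\sum_i\ell_i(\pi_\sigma).\tag{4}$$

Lemma 3 holds simultaneously for all members of the finite set $\Pi_N$, and its left side does not involve $\pi$. We may therefore evaluate its right side at $\pi_\sigma$. Together with Lemma 4 and (4), this gives
$$\begin{aligned}\frac1n\sum_i\mathbb ER_i&\le\mathbb EJ(\pi_\sigma)+\eta+\frac2n\,\mathbb E\sum_ie_i(\pi_\sigma)\\&\le\mathbb EJ(\pi_\sigma)+\eta+4K\,\mathbb Eg(p^*,q^*)+\frac4nI(\pi_\sigma;Z).\end{aligned}$$

In the mixed case, $r\le2N$ implies $2(r-1)/(2N-1)\le r/N\le|A|/N$. Hence $4Kb\le8K|A|/(\eta N)=\eta$. In the pure case $4Kb=0=\eta$. Substituting into (1), we obtain
$$V(\sigma)\le\mathbb EJ(\pi_\sigma)+2\eta+\frac4nI(\pi_\sigma;Z).\tag{5}$$

Finally, $\pi_\sigma$ is a function of $(S,\xi)$, and $\xi$ is independent of $(S,Z)$. So $I(\pi_\sigma;Z)\le I(S;Z)\le m\ln2$. Also $I(\pi_\sigma;Z)\le\ln|\Pi_N|$. Since $4\ln2<3$, part (b) follows. $\blacksquare$

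**Discussion.** The proof restricts the leader's memory only at the start of the audit. Before then the leader could have unlimited memory, know which steps are queries, and see the hidden session states. Inequality (5) also covers noisy real-valued memories, provided that $I(S;Z)$ is bounded.

## B Proof of the Black-Box Lower Bound

We prove Theorem 2. Put
$$\lambda=\Big\lfloor\frac{K-1}2\Big\rfloor\ge\frac K4,\qquad\mu=\frac1{12\nu},\qquad\beta=h\mu\le\frac1{12},\qquad\theta=\frac23+\frac\beta3=\frac23+\frac h{36\nu}.$$
We use the following bound. If $Y$ is a sum of independent Bernoulli variables and $t\ge6\,\mathbb EY$ is a positive integer, then a union bound over $t$-subsets gives
$$\Pr[Y\ge t]\le\frac{(\mathbb EY)^t}{t!}\le(e/6)^t\le2^{-t}.\tag{6}$$

**Instances.** Let $\Omega=\{\bot\}\cup[U]$, and call the elements of $[U]$ *labels*. The game has $K-2\lambda\in\{1,2\}$ steps. In it the leader sees only $\bot$, and its actions have no effect. The follower chooses a bit, which is the leader's return. The follower's own payoff is zero, so every output of an oracle is a best response. All leaders below answer $0$ at $\bot$.

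An oracle is specified by a graph with $D$ components, each a triangle or a single edge. Each vertex carries an ordered list of $\lambda$ labels, and all these labels are distinct. The oracle picks a uniform component and a uniform ordered edge in it. It queries the $2\lambda$ labels of the two endpoints and has the follower play the XOR of the answers.

A pure commitment colors each vertex by the XOR of its answers there, and $J$ is the probability that the chosen edge has two colors. No label is queried twice in a session, so the value of a mixed commitment is an average of values of pure ones. If all components are triangles, then $J^*=2/3$ in both cases.

From now on, labels are assigned by a uniformly random injection. Everything the reduction can learn from a session is determined by that session's *list* of $2\lambda$ labels. We may therefore give it all $n$ lists at the start.

**An ideal experiment.** Give the reduction $n$ lists, uniformly random subject to all labels being distinct. Draw independent bits $\zeta_1,\dots,\zeta_n\sim\operatorname{Bernoulli}(\theta)$. The leader answers from a random table. On list $i$ the table is uniform subject to having XOR $\zeta_i$, independently across lists. On all other labels it consists of independent uniform bits. Let $W$ be the expected reward in this experiment.

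We compare two real experiments with the ideal one. In each, the leader answers labels that belong to no vertex from a table of independent uniform bits. In each we make the same two modifications.

1. We condition on the $n$ sessions choosing distinct components. This event fails with probability at most $n^2/D$.
2. Call a label *stray* if it belongs to a vertex but to none of the lists. We let the leader treat stray labels as if they belonged to no vertex.

The second modification has no effect until a stray label is shown. Given the modified interaction, the stray labels form a uniformly random subset, of size at most $3D\lambda$, of the $U-2n\lambda$ labels outside the lists. Together, the two modifications therefore change the expected reward by at most $C\gamma$, where
$$\gamma=\frac{n^2}D+\frac{3D\lambda T}{U-2n\lambda}.$$
Choose $D$, and then $U$, so large that $2\gamma\le2^{-h}$.

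**An honest leader.** Make each component a single edge with probability $\beta$ and a triangle otherwise, independently. Let $\pi$ be uniform among the optimal pure commitments that answer $0$ at $\bot$. Then
$$\mathbb EJ(\pi)=\beta+\tfrac23(1-\beta)=\theta.$$

After the two modifications, the answers on different lists are independent, and each list has XOR $1$ with probability $\theta$. Given its XOR, the answer string on a list is uniform. This is because the law of $\pi$ is unchanged by flipping two bits within a vertex, or one bit in every vertex of a component. So the modified experiment is the ideal one, and faithfulness gives
$$W\ge\theta-C\gamma.\tag{7}$$

**A leader with memory.** Now let every component be a triangle, with vertices named $1,2,3$. Draw the following data independently and build them into the leader's program:

- for each vertex, a *key*, chosen uniformly among its $\lambda$ labels;
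- for each triangle $c$, an index $\kappa(c)$ that equals each of $1,\dots,2h$ with probability $\mu$, and equals $0$ otherwise;
- a table $y:[U]\to\{0,1\}$, uniform subject to the three vertices of each triangle having the same XOR.

The memory consists of $2h$ cells, initially empty, each able to hold a name in $\{1,2,3\}$. This takes $4h\le m$ bits. At any moment the first $h$ empty cells are called *open*. If fewer than $h$ are empty, all the empty cells are open.

On a label $o$ that is not a key, the leader answers $y(o)$. On the key $o$ of vertex $j$ in triangle $c$, it first determines a name $w$:

- If $\kappa(c)=0$, it sets $w=1$.
- Otherwise it looks at cell $\kappa(c)$. If the cell is empty, it writes $j$ there when the cell is open, and $1$ when it is not. It then sets $w$ to the content of the cell.

It answers $y(o)\oplus\mathbf 1[j=w]$. Cells are never overwritten, so each triangle uses a single name $w$ throughout the episode.

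Make the two modifications. Say that list $i$ is *activated* when one of its two keys is shown for the first time. Activation fixes $w$ for its triangle, and hence fixes the XOR $\zeta_i$ of the answers on the list. We have $\zeta_i=1$ exactly when $w$ is an endpoint of the list's edge.

Before activation, neither $\kappa(c)$ nor the names of the two endpoints have influenced the interaction. These data are independent of the lists, of the key positions in the lists, and of $y$ on the lists. So they still have their original distribution at activation.

Suppose that at least $h$ cells are empty at that moment. With probability $h\mu=\beta$, the index $\kappa(c)$ points to an open cell, and then $\zeta_i=1$. Otherwise $w$ is independent of the names of the endpoints, and $\zeta_i=1$ with probability $2/3$. Thus, given the entire past, $\zeta_i\sim\operatorname{Bernoulli}(\theta)$.

For the analysis only, we *repair* the leader. If a list is activated when fewer than $h$ cells are empty, the repaired leader draws a fresh $\zeta_i\sim\operatorname{Bernoulli}(\theta)$. From then on it answers that list according to $y$, with the activating key flipped exactly when $\zeta_i=1$.

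**The repaired experiment is ideal.** Condition on the lists and on the key positions in them. Augment the transcript by recording $\zeta_i$ when list $i$ is activated, without showing it to the reduction. On each list, $y$ is uniform among strings of even parity, so any $2\lambda-1$ of its coordinates are independent uniform bits. Revealing them only when needed, we see that the augmented transcript obeys these rules:

- At activation, $\zeta_i$ is a fresh $\operatorname{Bernoulli}(\theta)$ bit.
- A new label gets a fresh uniform answer, unless it is the last unanswered label of a list.
- The last unanswered label of list $i$ gets the answer that makes the XOR equal to $\zeta_i$.
- A repeated label gets its earlier answer.

The ideal experiment obeys the same rules if we mark the same positions as keys and record $\zeta_i$ at activation. Hence, for every choice of key positions, the reduction's view has the ideal law. In particular the expected reward is $W$, and the view is independent of the key positions.

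**The repair is rarely used.** We work in the repaired experiment. The number of activations is at most $n$. It is also at most the number $Y$ of distinct keys shown. Given the reduction's view, the key positions are independent and uniform, so $Y$ is a sum of independent Bernoulli variables with mean at most $T/\lambda$. If $\nu<n$, then $\nu\ge24T/K\ge6T/\lambda$. By (6), there are therefore more than $\nu$ activations with probability at most $2^{-\nu}\le2^{-h}$.

Each activation has $\kappa(c)\ne0$ with conditional probability $2h\mu$. The number of such activations among the first $\nu$ is dominated by a binomial variable of mean $2h\mu\nu=h/6$. By (6), it reaches $h$ with probability at most $2^{-h}$.

Outside these two events, fewer than $h$ cells are ever filled, and the repair is never used. Averaging over the instance and the leader's program, and using (7), we get
$$\mathbb EV(\sigma)\ge W-C\gamma-2C\,2^{-h}\ge\theta-3C\,2^{-h}.$$
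Some instance and program attain this bound. Since $J^*=2/3$ for every such instance, the first claim follows.

**Consequences.** Under the additional hypotheses, $3C2^{-h}\le\varepsilon$, so $h/(36\nu)\le2\varepsilon$. Hence $\nu\ge h/(72\varepsilon)>h$. Both $n$ and $\lceil24T/K\rceil$ are therefore at least $h/(72\varepsilon)>1$. In particular $24T/K>1$, so $48T/K\ge\lceil24T/K\rceil\ge h/(72\varepsilon)$. $\blacksquare$

## C Proof of the Lower Bound for Tailored POMDPs

We use the following consequence of the linear-level Lasserre lower bound for random parity equations.

**Fact (Grigoriev, 2001; Schoenebeck, 2008).** *There is $c_0>0$ such that, for all large $d$, some system of parity equations in $d$ Boolean variables, each equation on three distinct variables, has both of these properties.*

1. *No assignment satisfies more than $3/5$ of the equations.*
2. *There are distributions $\mu_B$ on $\{0,1\}^B$, for all $B\subseteq[d]$ with $|B|\le c_0d$, that are consistent under taking marginals. Each $\mu_B$ is supported on assignments that satisfy every equation contained in $B$.*

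*Proof of Theorem 3.* Take $d=\lfloor m/2\rfloor$, $c=c_0/3$ and $\Omega=\{\bot\}\cup[d]$. Use the one-step game of Appendix B. The oracle picks a uniform equation, queries its three variables, and has the follower play $1$ exactly when the answers satisfy it. Then $K=4$. The three queries are distinct, so $J^*\le3/5$ for both pure and mixed commitments. We identify $x\in\{0,1\}^d$ with the pure commitment that answers $x_j$ at $j$ and $0$ at $\bot$.

Define a linear functional $\tilde{\mathbb E}$ on multilinear polynomials of degree at most $c_0d$ by
$$\tilde{\mathbb E}\prod_{j\in B}x_j=\mathbb E_{\mu_B}\prod_{j\in B}x_j.$$
By consistency, $\tilde{\mathbb E}f=\mathbb E_{\mu_B}f$ whenever $f$ depends only on a set $B$ of at most $c_0d$ variables. Since $J$ is the average of the indicators of the equations, $\tilde{\mathbb E}J=1$.

Fix a faithful POMDP with horizon $T\le cm\le c_0d$. Let $\sigma$ store the partial assignment that it has given so far, which takes at most $3^d\le2^m$ memory states. It answers $0$ at $\bot$ and repeats its earlier answers. On a new variable $j$, with the variables in $B$ already assigned, it samples $x_j$ from $\mu_{B\cup\{j\}}$ conditioned on the stored values.

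The value of any policy can be written as
$$\sum_{\omega}u(\omega)\prod_{t=1}^T\Pr[a_t\mid o_1,a_1,\dots,o_t],$$
where $\omega=(o_1,a_1,\dots,o_T,a_T)$ and the weight $u(\omega)$ depends only on the POMDP.

For a pure commitment $x$, the product is the indicator $f_\omega(x)$ that $x$ gives the answers in $\omega$. This indicator depends on at most $T$ variables. For $\sigma$, let $B$ be the set of variables shown in $\omega$. The product telescopes to the $\mu_B$-probability of the answers in $\omega$. It is zero if those answers contradict each other or include a $1$ at $\bot$. In every case it equals $\tilde{\mathbb E}f_\omega$.

Faithfulness says that $\sum_\omega u(\omega)f_\omega=J$ as functions on $\{0,1\}^d$, and hence as multilinear polynomials. Applying $\tilde{\mathbb E}$ gives
$$V(\sigma)=\sum_\omega u(\omega)\,\tilde{\mathbb E}f_\omega=\tilde{\mathbb E}J=1.\qquad\blacksquare$$
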